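# Optimal Rounding for Discrete Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers with binary weights are easy to read and hard to fit. For the hinge loss with margin $\gamma$, Chevaleyre, Koriche and Zucker (2013) gave the additive approximation bounds $X_2/(2\gamma)$ for arbitrary binary weights and $X_\infty\sqrt k/\gamma$ for $k$-sparse ones, where $X_p$ is the largest $L_p$-norm of an instance. This paper improves both bounds to their optimal values. Two deterministic rounding algorithms reduce the constant $1/2$ to $1/4$, and the constant $1$ to $1/\sqrt{2\pi}+\varepsilon$. Going below $1/4$ or $1/\sqrt{2\pi}$ is NP-hard, even when some classifier has zero loss. More generally, the exact polynomial-time approximation threshold of each class is determined at every value of the margin. All results extend to weights in $\{-1,0,1\}$.

## 1. Introduction

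A linear classifier with weights in $\{0,1\}$ selects some features and adds them up. With weights in $\{-1,0,1\}$, it compares the totals of two groups of features. Such rules can be checked by hand, which explains their appeal in medical scoring and metagenomics (Chevaleyre et al., 2013; Ustun and Rudin, 2014). Fitting them exactly is intractable, so the natural question is how much accuracy an efficient algorithm must give up.

Chevaleyre et al. (2013) studied this question for the empirical hinge risk $\mathrm{risk}_m$, over the class $\mathcal C=\{0,1\}^n$ and the subclass $\mathcal C_k$ of vectors with at most $k$ ones. Call $\mathrm{risk}_m(\mathbf c)-\mathrm{risk}_m(\mathbf c^*)$ the *excess* of $\mathbf c$, where $\mathbf c^*$ is optimal in the class. Their main result (their Theorem 8) bounds the excess of a greedy rounding of the convex relaxation by $X_2/(2\gamma)$ for $\mathcal C$, and by $X_\infty\sqrt k/\gamma$ for $\mathcal C_k$. They also show that excess $\alpha X_2/\gamma$ is NP-hard to achieve for some small $\alpha>0$. They give no lower bound for $\mathcal C_k$.

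To our knowledge, these bounds have not been improved. Ustun and Rudin (2014) rely on integer programming. Recent algorithms for the Komlós problem (Guo et al., 2026) control rounding errors through the column norms of the data matrix, which grow with the sample size.

We determine the optimal guarantee for both classes. With $Z$ a standard Gaussian variable and $a_+=\max(a,0)$, define

$$\Delta(\rho)=\min\Big\{1,\frac\rho4\Big\},\qquad \Gamma(\rho)=\min_{0\le\lambda\le1}\mathbb E\big(1-\lambda+\rho\sqrt\lambda\,Z\big)_+ .$$

For the class $\mathcal C$, we find in polynomial time a vector $\mathbf c$ with

$$\mathrm{risk}_m(\mathbf c)\le \mathrm{risk}_m(\mathbf c^*)+\Delta\Big(\frac{X_2}{\gamma}\Big).$$

For the class $\mathcal C_k$, with $k$ part of the input and $\varepsilon>0$ fixed, we find in polynomial time a vector $\mathbf c\in\mathcal C_k$ with

$$\mathrm{risk}_m(\mathbf c)\le \mathrm{risk}_m(\mathbf c^*)+(1+\varepsilon)\,\Gamma\Big(\frac{X_\infty\sqrt k}{\gamma}\Big).$$

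Here $\Gamma(\rho)\le\rho/\sqrt{2\pi}$, and $\Gamma(\rho)<1$ for every $\rho$. The zero vector has risk $1$, so the earlier sparse bound says nothing once $\rho\ge1$, whereas the threshold $\Gamma(\rho)$ is always nontrivial.

Conversely, for every fixed $\rho$, it is NP-hard to beat $\Delta(\rho)$ or $\Gamma(\rho)$ by any constant. This holds even if $\mathrm{risk}_m(\mathbf c^*)=0$, and even if the algorithm may use negative weights and ignore the sparsity constraint.

The algorithm for $\mathcal C$ is a small change to the earlier greedy rounding. Most of the work lies in the two lower bounds (Section 2) and in the sparse algorithm (Section 3). The latter shrinks the fractional solution, and then derandomizes a sampling scheme of Brewer (1975) with a Gaussian potential.

## 2. Binary-Weighted Linear Classifiers

**Notation.** For a sample $\{(\mathbf x_i,y_i)\}_{i=1}^m$ in $\mathbb Q^n\times\{\pm1\}$ and a rational $\gamma>0$, let $X_p=\max_i\|\mathbf x_i\|_p$ and

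$$\mathrm{risk}_m(\mathbf w)=\frac1m\sum_{i=1}^m\Big(1-\frac{y_i\langle\mathbf w,\mathbf x_i\rangle}{\gamma}\Big)_+ .$$

In all proofs and algorithms we replace $\mathbf x_i$ by $y_i\mathbf x_i/\gamma$, so that $\gamma=1$ and all labels are $+1$. We exclude the trivial cases $X_2=0$ and $k=0$, and write $[n]=\{1,\dots,n\}$.

The *smoothed hinge* is $G(a,v)=\mathbb E(a+\sqrt v Z)_+$, so that $\Gamma(\rho)=\min_\lambda G(1-\lambda,\lambda\rho^2)$. It is nondecreasing in $a$ and, by Jensen's inequality, in $v$. Since the positive part is subadditive and $\mathbb EZ_+=1/\sqrt{2\pi}$,

$$G(a+b,v+s)\le G(a,v)+b_++\sqrt{s/(2\pi)}\qquad(v,s\ge0).\tag{1}$$

**Lemma 1.** *The function $\Gamma$ is nondecreasing and continuous. For $\rho>0$, we have $1-2\pi/\rho^2\le\Gamma(\rho)<1$. Moreover $\Gamma(\rho)\le\rho/\sqrt{2\pi}$, with equality if $\rho\le\sqrt{\pi/2}$.*

*Proof.* Put $F(\lambda)=G(1-\lambda,\lambda\rho^2)$. For each $\lambda$ this is nondecreasing and $1$-Lipschitz in $\rho$, and hence so is $\Gamma$.

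We have $F(\lambda)\ge\max\{1-\lambda,\rho\sqrt{\lambda/(2\pi)}\}$. Comparing $\lambda$ with $2\pi/\rho^2$ gives the lower bound. For $a>0$, the relations $G(a,v)=a+G(-a,v)$ and $(y-a)_+\le y^4/a^3$ give $F(\lambda)\le1-\lambda+3\rho^4\lambda^2/(1-\lambda)^3$. This is less than $1$ for small $\lambda>0$.

Finally, $F(1)=\rho/\sqrt{2\pi}$. Restricting the expectation to $Z>0$ gives $F(\lambda)\ge(1-\lambda)/2+\lambda\rho/\sqrt{2\pi}$, which is at least $F(1)$ when $\rho\le\sqrt{\pi/2}$. □

### 2.1. Computational Complexity

**Theorem 2.** *Fix rationals $\rho,\varepsilon>0$. There are polynomial-time reductions from SAT with the following properties.*

* *(a) The first outputs a sample with $X_2/\gamma\le\rho$. If the formula is satisfiable, some $\mathbf c\in\mathcal C$ has zero risk. Otherwise, every $\mathbf c\in\{-1,0,1\}^n$ has $\mathrm{risk}_m(\mathbf c)\ge\Delta(\rho)-\varepsilon$.*
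* *(b) The second outputs a sample and an integer $k$ with $X_\infty\sqrt k/\gamma\le\rho$. If the formula is satisfiable, some $\mathbf c\in\mathcal C_k$ has zero risk. Otherwise, every $\mathbf c\in\{-1,0,1\}^n$ has $\mathrm{risk}_m(\mathbf c)\ge\Gamma(\rho)-\varepsilon$.*

Taking $\rho=1$ shows that, unless P = NP, no polynomial-time algorithm guarantees excess $\alpha X_2/\gamma$ for $\mathcal C$ with $\alpha<1/4$, or excess $\alpha X_\infty\sqrt k/\gamma$ for $\mathcal C_k$ with $\alpha<1/\sqrt{2\pi}$.

The idea is that the average of a large block of weights acts as a continuous variable, and linear constraints on such averages can be enforced by examples of negligible norm. We ask individual weights to copy certain linear forms of these averages. For a satisfiable formula, the forms can be made Boolean and copied exactly. Otherwise they are nearly constant, and every classifier pays the full price of rounding them.

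The first preparatory lemma supplies the forms. Encoding Label Cover by linear constraints goes back to Arora et al. (1997), and Briët et al. (2015) prove a related gap for vectors in a subspace. The overall conclusion is analogous to the hardness of discrepancy proved, up to constant factors, by Charikar et al. (2011).

**Lemma 3.** *Fix an integer $q\ge2$ and a rational $\delta\in(0,1)$, and let $\beta=1/q$. There are a rational $\kappa\in(0,\delta^2/2]$ and a polynomial-time map from formulas to linear forms $g_1,\dots,g_r,f_1,\dots,f_N$ on $\mathbb R^d$, with coefficients in $\{-1,0,1\}$ and $q\mid N$, such that:*

1. *If the formula is satisfiable, there is $\mathbf z\in\{0,1\}^d$ with $z_1=1$, all $g_l(\mathbf z)\le0$, all $f_j(\mathbf z)\in\{0,1\}$, and $\sum_jf_j(\mathbf z)=\beta N$.*
2. *Otherwise, every $\mathbf z\in[-1,1]^d$ with all $g_l(\mathbf z)\le\kappa$ satisfies $z_1\ge-\kappa$ and, for $\lambda=(z_1)_+$,*
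$$\frac1N\sum_{j=1}^N\big(f_j(\mathbf z)-\beta\lambda\big)^2\le\delta^2 .$$

*Proof.* A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[R]\to[R]$ on each edge. A labeling $A:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(A(u))=A(v)$. The PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998) give, for every $\eta>0$, a constant $R$ and a polynomial-time reduction from SAT with this property: if the formula is satisfiable, some labeling satisfies every edge; otherwise, none satisfies more than a fraction $\eta$ of the edges.

Take $\eta=\delta^2/8$ and $\kappa=\eta/(R+2)$. The coordinates of $\mathbf z$ are $z_1$ and one variable $z_{v,\alpha}$ for each $v\in U\cup V$ and $\alpha\in[R]$. The forms $g_l$ are:

* the negative of each coordinate;
* $\pm(\sum_\alpha z_{v,\alpha}-z_1)$ for each vertex $v$;
* $z_{u,\alpha}-z_{v,\pi_e(\alpha)}$ for each edge $e=(u,v)$ and each $\alpha$.

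The forms $f_j$ are indexed by an edge $e=(u,v)$ and a map $\chi:[R]\to[q]$:

$$f_{e,\chi}(\mathbf z)=\sum_{\alpha:\ \chi(\alpha)=1}z_{u,\alpha}.$$

Thus $N=|E|q^R$. The indicator vector of a satisfying labeling, with $z_1=1$, proves the first claim.

For the second, let $\mathbf p$ be the coordinatewise positive part of $\mathbf z$, so $\|\mathbf p-\mathbf z\|_\infty\le\kappa$. Every form has at most $R+1$ terms. Hence $g_l(\mathbf p)\le\eta$ and $|f_j(\mathbf p)-f_j(\mathbf z)|\le\eta$. In particular, $\mu_v=\sum_\alpha p_{v,\alpha}$ satisfies $|\mu_v-\lambda|\le\eta$ and $\mu_v\le2$.

Label the vertices independently, giving $v$ the label $\alpha$ with probability at least $p_{v,\alpha}/2$. For a uniformly random edge $e=(u,v)$, soundness gives

$$4\eta\ \ge\ \mathbb E_e\sum_\alpha p_{u,\alpha}\,p_{v,\pi_e(\alpha)}\ \ge\ \mathbb E_e\sum_\alpha p_{u,\alpha}^2-2\eta .$$

For uniform $\chi$, the events $\chi(\alpha)=1$ are independent with probability $\beta$. Therefore

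$$\mathbb E_{e,\chi}\big(f_{e,\chi}(\mathbf p)-\beta\lambda\big)^2=\mathbb E_e\Big[\beta^2(\mu_u-\lambda)^2+\beta(1-\beta)\sum_\alpha p_{u,\alpha}^2\Big]\le\frac{\eta^2+6\eta}4\le\frac{\delta^2}4 .$$

By the triangle inequality, the root mean square at $\mathbf z$ is at most $\delta/2+\eta\le\delta$. □

The second lemma is a standard consequence of the method of moments. It keeps the reduction for $\mathcal C_k$ deterministic.

**Lemma 4.** *For every $\delta>0$ there is an integer $D\ge2$ such that, if $Y$ is a sum of $h\ge0$ uniform signs that are $D$-wise independent, then for all $a\in\mathbb R$ and $\xi>0$,*

$$\mathbb E(a+\xi Y)_+\ge G(a,\xi^2h)-\xi\big(\delta\sqrt h+\sqrt D\big).$$

*Proof.* By homogeneity, take $\xi=1$. If $h<D$, then $\mathbb E(a+Y)_+\ge a_+\ge G(a,h)-\sqrt D$. So if the lemma failed for every $D$, there would be $h_D\ge D$, normalized sums $W_D=Y_D/\sqrt{h_D}$, and reals $a_D$ with $\mathbb E(a_D+W_D)_+<G(a_D,1)-\delta$.

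For $D\ge t$, the $t$-th moment of $W_D$ is the same as for independent signs, so it tends to $\mathbb EZ^t$. Thus $W_D\to Z$ in distribution. Since $\mathbb EW_D^2=1$, the convergence also holds in the $L_1$-Wasserstein distance, that is, uniformly over $1$-Lipschitz test functions. This is a contradiction. □

*Proof of Theorem 2.* Let $\delta$ be the reciprocal of a large integer, depending only on $\rho$ and $\varepsilon$. Apply Lemma 3 with this $\delta$. The integers $q$, $M$ and $T$ are chosen separately in each part.

**Common construction.** The features consist of $d$ blocks of size $M$, together with $L=NT$ *probes*. For a weight vector $\mathbf c$, let $z_l$ be its average on block $l$, let $b_s$ be its value on probe $s\in[L]$, and let $\bar b$ be the average of the $b_s$. Repeat each form $f_j$ exactly $T$ times to obtain a list $(f_s)_{s\in[L]}$. We specify an example $\mathbf x$ by the linear form $\mathbf c\mapsto\langle\mathbf c,\mathbf x\rangle$.

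The *constraints* are the $r+2$ forms $g_1(\mathbf z),\dots,g_r(\mathbf z)$ and $\pm(\bar b-\beta z_1)$. For each constraint $g$, include the example

$$z_1-Kg,\qquad\text{where } K=\frac{r+2}{\delta\kappa}.$$

These examples share a fraction $\delta$ of the sample equally. The remaining fraction is shared equally by *probe examples*, defined below. Polynomially many repetitions realize these proportions.

If the formula is satisfiable, take $\mathbf z$ from Lemma 3, give every weight in block $l$ the value $z_l$, and set $b_s=f_s(\mathbf z)$. This *planted vector* is binary and has at most $\beta L+dM$ ones. It has zero loss on the constraint examples. Every probe example will be $z_1$ plus a linear combination of the differences $b_s-f_s(\mathbf z)$, so the planted vector has zero risk.

Now suppose that the formula is unsatisfiable, and let $\mathbf c\in\{-1,0,1\}^n$. If some constraint exceeds $\kappa$, its example has loss at least $K\kappa$, because $z_1\le1$. Then $\mathrm{risk}_m(\mathbf c)\ge1$, which is at least both thresholds. We may therefore assume that no constraint exceeds $\kappa$. With $\lambda=(z_1)_+\in[0,1]$, Lemma 3 gives

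$$1-z_1\ge1-\lambda,\qquad|\bar b-\beta\lambda|\le2\kappa\le\delta^2,\qquad\frac1L\sum_s\big(f_s(\mathbf z)-\beta\lambda\big)^2\le\delta^2.\tag{2}$$

Write $\rho'=(1-\delta)\rho$.

**Part (a).** Take $q=2$ and $T=M$. The probe examples are

$$z_1+\rho'\big(b_s-f_s(\mathbf z)\big),\qquad s\in[L].$$

Their Euclidean norms are at most $\rho'+(1+\rho\sqrt d)/\sqrt M$. The constraint examples have norm at most $(1+K(\sqrt d+1))/\sqrt M$. A polynomially large $M$ thus ensures $X_2\le\rho$.

Let $A=1-\lambda+\rho'\lambda/2$ and $B=(1+\lambda)\Delta(\rho')$. From $\Delta(\rho')\le1$ and $\Delta(\rho')\le\rho'/4$ we get $B\le A$ and $B\le\rho'$. Checking the three values of $b$ gives

$$(A-\rho'b)_+\ge B(1-b)\qquad\text{for }b\in\{-1,0,1\}.$$

The loss on probe example $s$ is at least $(A-\rho'b_s)_+-\rho|f_s(\mathbf z)-\lambda/2|$. By (2), the average probe loss is at least

$$B(1-\bar b)-\rho\delta\ \ge\ (1+\lambda)\Big(1-\frac\lambda2\Big)\Delta(\rho')-2\delta^2-\rho\delta\ \ge\ \Delta(\rho')-2\delta^2-\rho\delta .$$

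The risk is at least $1-\delta$ times this quantity, and so exceeds $\Delta(\rho)-\varepsilon$ for small $\delta$.

**Part (b).** Choose $1/\delta$ to be a perfect square and take $q=1/\delta$, so that $\beta=\delta$. Let $D$ be given by Lemma 4. For an integer $Q$, set

$$M=Q^3,\qquad T=NQ^4,\qquad k=\beta L+dM,\qquad\xi=\frac{\rho'}{\sqrt{\beta L}}.$$

Then $L=N^2Q^4$, and $\xi$ is a rational constant divided by $NQ^2$. Hence a polynomially large $Q$ satisfies

$$dM\le\delta\beta L,\qquad\frac{4dL}{M^2}\le\delta^2,\qquad\frac{1+K}M\le\frac\xi2,\qquad\xi\sqrt D\le\delta.\tag{3}$$

The planted vector lies in $\mathcal C_k$, and $\xi^2k\le(1+\delta)\rho'^2\le\rho^2$.

For constant $D$, one can construct in polynomial time a multiset $\Omega\subseteq\{\pm1\}^L$ whose uniformly random element $\sigma$ has $D$-wise independent uniform coordinates (Alon et al., 1986). Write $\sum_s\sigma_sf_s(\mathbf z)=\sum_lS_l(\sigma)z_l$, and call $\sigma$ *bad* if some $|S_l(\sigma)|$ exceeds $M/2$. Since $\mathbb ES_l^2\le L$, Chebyshev's inequality and (3) give $\mathbb P[\text{bad}]\le\delta^2$.

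There is one probe example for each $\sigma\in\Omega$. It is $z_1$ if $\sigma$ is bad, and otherwise

$$z_1+\xi\sum_s\sigma_s\big(b_s-f_s(\mathbf z)\big).$$

The entries of a probe example have magnitude at most $\xi$ on the probes and at most $1/M+\xi/2$ on the blocks. Those of a constraint example have magnitude at most $(1+K)/M$. By (3), $X_\infty\le\xi$, so $X_\infty\sqrt k\le\rho$.

It remains to bound the average probe loss under (2). Put $Y=-\sum_s\sigma_sb_s$. This average is at least

$$\mathbb E(1-\lambda+\xi Y)_+\ -\ \mathbb E\big[(1-\lambda+\xi Y)_+\mathbf 1_{\rm bad}\big]\ -\ \xi\,\mathbb E\Big|\sum_s\sigma_sf_s(\mathbf z)\Big|.\tag{4}$$

We use $\xi\sqrt L\le\rho/\sqrt\delta$ throughout. By Cauchy–Schwarz and $\mathbb EY^2\le L$, the second term of (4) is at most $\delta+\rho\sqrt\delta$. By pairwise independence and (2), the third is at most $\xi\sqrt L(\beta+\delta)\le2\rho\sqrt\delta$.

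For the first term, let $h$ be the number of nonzero $b_s$. Then $L\ge h\ge L\bar b\ge\beta L(\lambda-\delta)$, so $\xi^2h+\rho^2\delta\ge\lambda\rho'^2$. Lemma 4 and (1) give

$$\mathbb E(1-\lambda+\xi Y)_+\ge G(1-\lambda,\xi^2h)-\rho\sqrt\delta-\delta\ge G(1-\lambda,\lambda\rho'^2)-2\rho\sqrt\delta-\delta .$$

Altogether,

$$\mathrm{risk}_m(\mathbf c)\ge(1-\delta)\big(\Gamma(\rho')-5\rho\sqrt\delta-2\delta\big).$$

By continuity of $\Gamma$, this exceeds $\Gamma(\rho)-\varepsilon$ for small $\delta$. □

### 2.2. Generalization

The same thresholds govern the true risk. Suppose that examples are drawn independently from a distribution supported on $\|\mathbf x\|_2\le\rho\gamma$. The losses of vectors in $\mathcal C$ lie in $[0,1+\rho\sqrt n]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\max_{\mathbf c\in\mathcal C}|\mathrm{risk}(\mathbf c)-\mathrm{risk}_m(\mathbf c)|\le(1+\rho\sqrt n)\sqrt{\frac{\ln(2|\mathcal C|/\delta)}{2m}} .$$

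When $\|\mathbf x\|_\infty\sqrt k\le\rho\gamma$, the same holds for $\mathcal C_k$ with $\sqrt k$ in place of $\sqrt n$. The guarantees of Section 3 therefore apply to the true excess risk, after adding twice this deviation.

Conversely, suppose a polynomial-time learner outputs a member of the class and, with probability $2/3$, beats the threshold by a constant on every such distribution. Running it on the uniform distribution over the sample of Theorem 2, and evaluating its output, would give NP = RP.

## 3. Rounding Methods

Both algorithms begin with a minimizer $\mathbf w$ of $\mathrm{risk}_m$ over $[0,1]^n$, subject to $\|\mathbf w\|_1\le k$ in the sparse case. Finding $\mathbf w$ is a linear program, and $\mathrm{risk}_m(\mathbf w)\le\mathrm{risk}_m(\mathbf c^*)$.

### 3.1. Randomized Rounding

Independent rounding may select more than $k$ features. We use instead Brewer's (1975) sampling scheme, which selects exactly one feature per step. Chauvet and Gerber (2020) use the same stepwise description to obtain tail bounds.

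A *state of mass $r$*, for an integer $r\ge0$, is a vector $\mathbf u$ with entries in $[0,1]$ and a set $J$ of *free* indices, such that $\sum_{j\in J}u_j=r$ and $u_j=1$ outside $J$. A *candidate* is a free index $j$ with $u_j>0$. Selecting $j$ removes it from $J$ and produces a vector $\mathbf u^{(j)}$. If $u_j=1$, then $\mathbf u^{(j)}=\mathbf u$. Otherwise, coordinate $j$ becomes $1$ and the other free coordinates are multiplied by $(r-1)/(r-u_j)$. In both cases the result is a state of mass $r-1$. A state of mass $0$ is binary.

**Lemma 5.** *Every state of mass $r\ge1$ admits a distribution on its candidates $j$ such that, for every $\mathbf x$, the variable $\langle\mathbf u^{(j)}-\mathbf u,\mathbf x\rangle$ has mean zero and lies in an interval of length $2\|\mathbf x\|_\infty$.*

*Proof.* If some free coordinate equals $1$, select it with certainty. Otherwise, let $\mathbf p$ be the probability vector equal to $\mathbf u/r$ on $J$ and to $0$ elsewhere. Then

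$$\mathbf u^{(j)}-\mathbf u=\theta_j(\mathbf e_j-\mathbf p),\qquad\theta_j=\frac{r(1-u_j)}{r-u_j}\in(0,1],$$

where $\mathbf e_j$ is the $j$-th unit vector. Select $j$ with probability proportional to $p_j/\theta_j$. The mean increment is then proportional to $\sum_jp_j(\mathbf e_j-\mathbf p)=\mathbf 0$.

The interval $[-\|\mathbf x\|_\infty,\|\mathbf x\|_\infty]-\langle\mathbf p,\mathbf x\rangle$ contains both $0$ and $x_j-\langle\mathbf p,\mathbf x\rangle$. It therefore contains $\theta_j(x_j-\langle\mathbf p,\mathbf x\rangle)$. □

A variance bound alone would now give the constant $1/2$. To reach $1/\sqrt{2\pi}$, we compare each step with a Gaussian step of slightly larger variance. Pinelis (2006) proves normal comparisons of this kind for smoother test functions than the hinge. Gaussian potentials also appear, with the same leading constant, in prediction with two experts (Greenstreet et al., 2022).

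**Lemma 6.** *Let $Y$ have mean zero and lie in an interval of length $2$. For all $a\in\mathbb R$ and $v>1$,*

$$\mathbb E\,G(a+Y,v)\le G\Big(a,\ v+1+\frac1{v-1}\Big).$$

*Proof.* Let $\varphi_v$ be the centered Gaussian density of variance $v$. Then $\partial_a^2G=\varphi_v(a)$ and $\partial_vG=\varphi_v(a)/2$. By continuity we may assume $a\ne0$. Put $t=-a/v$, so that $\varphi_v(a+y)\le\varphi_v(a)e^{ty}$ for all $y$. Taylor's formula and $\mathbb EY=0$ give

$$\begin{aligned}\mathbb E\,G(a+Y,v)-G(a,v)&=\mathbb E\Big[Y^2\int_0^1(1-s)\,\varphi_v(a+sY)\,ds\Big]\\&\le\varphi_v(a)\,\frac{\mathbb Ee^{tY}-1}{t^2}\ \le\ \varphi_v(a)\,\frac{e^{t^2/2}-1}{t^2}.\end{aligned}$$

The last step is Hoeffding's (1963) lemma, $\mathbb Ee^{tY}\le e^{t^2/2}$.

Now let $\omega(s)=sv/(v+s)$ for $s\ge0$. Since $\omega'(s)=v^2/(v+s)^2\le\sqrt{v/(v+s)}$,

$$\varphi_{v+s}(a)=\varphi_v(a)\sqrt{\frac v{v+s}}\;e^{t^2\omega(s)/2}\ \ge\ \varphi_v(a)\,\omega'(s)\,e^{t^2\omega(s)/2}.$$

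At $s_0=v/(v-1)=1+1/(v-1)$ we have $\omega(s_0)=1$. Hence

$$G(a,v+s_0)-G(a,v)=\frac12\int_0^{s_0}\varphi_{v+s}(a)\,ds\ \ge\ \varphi_v(a)\,\frac{e^{t^2/2}-1}{t^2}.$$

Comparing the two estimates proves the lemma. □

### 3.2. Greedy Rounding

Both procedures below use the method of conditional expectations (Raghavan, 1988), with a potential averaged over the examples.

The averaging is necessary. Lemma 7 of Chevaleyre et al. (2013) asserts a bound for all examples simultaneously, and this fails as stated. The point $\mathbf w=(\frac12,\frac12)$ is a fractional optimum for the examples $(1,1)$, $(1,-1)$ and $(-1,1)$. Every rounding of it moves some margin by $1$, whereas that lemma would give at most $1/\sqrt2$. Averaging repairs their bound for $\mathcal C$. Their printed algorithm also does not enforce $\|\mathbf c\|_1\le k$. The proofs here do not depend on theirs.

Algorithm 1 is their greedy rounding in averaged form, with one further change: the residuals start at $-\tau$ instead of $0$. This exploits the fact that increasing a margin never increases the loss. The quadratic majorant used in its analysis is classical (Scarf, 1958).

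---

**Algorithm 1** Shifted Greedy Rounding

*Input:* a normalized sample and a fractional optimum $\mathbf w$.

1. Set $\tau=X_2/2$, and $\theta_i=-\tau$ for all $i\in[m]$.
2. For $j=1,\dots,n$, choose $c_j\in\{0,1\}$ minimizing $\sum_i(\theta_i+x_{i,j}(c_j-w_j))^2$. Then add $x_{i,j}(c_j-w_j)$ to each $\theta_i$.
3. Return whichever of $\mathbf c$ and $\mathbf 0$ has smaller risk.

---

For the sparse class, let $H_r=\sum_{l=1}^r1/l$, with $H_0=0$, and define

$$v_r=r+2+H_r,\qquad P_r(\mathbf u)=\frac1m\sum_{i=1}^mG\big(1-\langle\mathbf u,\mathbf x_i\rangle,\ X_\infty^2v_r\big).$$

---

**Algorithm 2** Smoothed Greedy Rounding

*Input:* a normalized sample, an integer $k$, and a fractional optimum $\mathbf w$ with $\|\mathbf w\|_1\le k$.

1. For each $h=0,\dots,k$:
   * Set $\mathbf u=(h/k)\mathbf w$. Append $k$ null features, each with weight $(h-\|\mathbf u\|_1)/k$. With all indices free, this is a state of mass $h$.
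   * For $r=h,\dots,1$, select a candidate $j$ that minimizes $P_{r-1}(\mathbf u^{(j)})$ up to an additive error $X_\infty/(12k^2)$, and set $\mathbf u\leftarrow\mathbf u^{(j)}$.
   * Delete the null features and call the result $\mathbf c^h$.
2. Return the vector $\mathbf c^h$ of smallest risk.

---

**Lemma 7.** *For every $h$, the vector $\mathbf c^h$ is binary, has at most $h$ ones, and satisfies*

$$\mathrm{risk}_m(\mathbf c^h)\le\frac hk\,\mathrm{risk}_m(\mathbf w)+G\Big(1-\frac hk,\ X_\infty^2v_h\Big)+\frac{X_\infty}{12k}.$$

*Proof.* After $h$ selections the state has mass $0$, so its nonzero coordinates are exactly the $h$ selected ones.

For $r\ge1$ we have $v_{r-1}-1\ge r$, and thus $v_r=v_{r-1}+1+1/r\ge v_{r-1}+1+1/(v_{r-1}-1)$. Consider a state of mass $r$ and draw $j$ as in Lemma 5. Apply Lemma 6, rescaled by $X_\infty$, to each example. Averaging over the examples gives

$$\mathbb E_jP_{r-1}(\mathbf u^{(j)})\le P_r(\mathbf u).$$

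Each greedy step therefore raises the potential by at most $X_\infty/(12k^2)$, and

$$\mathrm{risk}_m(\mathbf c^h)\le P_0(\mathbf c^h)\le P_h\Big(\frac hk\mathbf w\Big)+\frac{X_\infty}{12k}.$$

To conclude, write $1-\frac hk\langle\mathbf w,\mathbf x_i\rangle=(1-\frac hk)+\frac hk(1-\langle\mathbf w,\mathbf x_i\rangle)$ and apply (1). □

We can now state the approximation guarantees. By Theorem 2, the thresholds in parts (a) and (c) are optimal unless P = NP.

**Theorem 8.** *Algorithms 1 and 2 are deterministic and run in polynomial time. Let $\rho=X_\infty\sqrt k/\gamma$.*

* *(a) For the class $\mathcal C$, Algorithm 1 has excess at most $\Delta(X_2/\gamma)=\min\{1,X_2/(4\gamma)\}$.*
* *(b) For the class $\mathcal C_k$, Algorithm 2 returns a member of $\mathcal C_k$ with excess at most*
$$\min\left\{\frac{X_\infty}\gamma\sqrt{\frac{k+4+\ln k}{2\pi}},\ \ \Gamma(\rho)+\rho\sqrt{\frac{1+\ln k}k}\right\}.$$
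*This is smaller than $X_\infty\sqrt k/\gamma$ for every $k\ge1$.*
* *(c) For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a member of $\mathcal C_k$ with excess at most*
$$(1+\varepsilon)\,\Gamma(\rho)\ \le\ \frac{1+\varepsilon}{\sqrt{2\pi}}\cdot\frac{X_\infty\sqrt k}\gamma .$$

*The same bounds are achievable for $\{-1,0,1\}^n$ and for its subclass of vectors with at most $k$ nonzero weights.*

*Proof.* (a) If $c_j$ were set to $1$ with probability $w_j$, the expected increase of $\sum_i\theta_i^2$ at step $j$ would be $w_j(1-w_j)\sum_ix_{i,j}^2$. The greedy choice does at least as well. At the end, $\theta_i=t_i-\tau$ with $t_i=\langle\mathbf c-\mathbf w,\mathbf x_i\rangle$. Hence

$$\frac1m\sum_i(t_i-\tau)^2\le\tau^2+\frac{X_2^2}4=2\tau^2 .$$

Passing from $\mathbf w$ to $\mathbf c$ increases the $i$-th loss by at most $(-t_i)_+$. Moreover $(-t)_+\le(t-\tau)^2/(4\tau)$, because $(t-\tau)^2+4\tau t=(t+\tau)^2\ge0$. The excess of $\mathbf c$ is thus at most $\tau/2=X_2/4$. The excess of $\mathbf 0$ is at most $1$.

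Rounding takes $O(mn)$ arithmetic operations. Since $\tau^2$ is rational, all comparisons can be made exactly in polynomial time.

(b) Put $B=k+4+\ln k$. Then $v_k\le B-1$ and $B\le5k<2\pi k$. Lemma 7 with $h=k$ bounds the excess by

$$X_\infty\Big(\sqrt{\frac{B-1}{2\pi}}+\frac1{12k}\Big)\le X_\infty\sqrt{\frac B{2\pi}}<X_\infty\sqrt k .$$

Here we used $(\sqrt B-\sqrt{B-1})/\sqrt{2\pi}\ge1/(2\sqrt{10\pi k})\ge1/(12k)$.

For the second bound, let $\lambda$ attain the minimum defining $\Gamma(\rho)$, and take $h=\lceil\lambda k\rceil$. Then $1-h/k\le1-\lambda$ and $v_h\le\lambda k+4+\ln k$. By Lemma 7 and (1), the excess is at most

$$\Gamma(\rho)+X_\infty\Big(\sqrt{\frac{4+\ln k}{2\pi}}+\frac1{12}\Big)\le\Gamma(\rho)+X_\infty\sqrt{1+\ln k},$$

since $\sqrt{2/\pi}+1/12<1$.

As for the running time, the free coordinates remain proportional to their initial values and sum to an integer, so they have polynomial bit length. Also $G(a,X_\infty^2v)=X_\infty G(a/X_\infty,v)$. It therefore suffices to evaluate $G$ at polynomially many rational points to accuracy $1/(24k^2)$. This takes polynomial time, using $G(a,v)=a\,\mathbb P[Z\le a/\sqrt v]+v\varphi_v(a)$.

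(c) Choose a rational $\rho_1\ge1$ with $(1+\varepsilon)(1-2\pi/\rho_1^2)\ge1$. If $\rho\ge\rho_1$, then $(1+\varepsilon)\Gamma(\rho)\ge1$ by Lemma 1, and we return $\mathbf 0$. If $\rho<\rho_1$, Lemma 1 gives

$$\Gamma(\rho)\ge\frac{\min\{\rho,1\}}{\sqrt{2\pi}}\ge\frac{\rho}{\rho_1\sqrt{2\pi}}.$$

The second bound in (b) is then at most $(1+\varepsilon)\Gamma(\rho)$ as soon as $k$ exceeds a constant $k_0(\varepsilon)$. For $k\le k_0(\varepsilon)$, enumerate $\mathcal C_k$.

For ternary weights, solve the relaxation over $[-1,1]^n$, with $\|\mathbf w\|_1\le k$ in the sparse case. Negate every feature whose weight is negative, round $|\mathbf w|$, and restore the signs. The norms $X_p$ are unchanged, and the rounding arguments compare the output only with $\mathrm{risk}_m(\mathbf w)$, so they still apply. In (c), enumerate the sparse ternary vectors instead. □

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

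S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

K. R. W. Brewer. A simple procedure for sampling πpswor. *Australian Journal of Statistics*, 17:166–172, 1975.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

G. Chauvet and M. Gerber. Exponential inequalities for sampling designs. arXiv:2006.16600, 2020.

Y. Chevaleyre, F. Koriche, and J.-D. Zucker. Rounding methods for discrete linear classification. In *ICML*, PMLR 28(1):651–659, 2013.

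L. Greenstreet, N. J. A. Harvey, and V. Sanches Portella. Efficient and optimal fixed-time regret with two experts. In *ALT*, 2022. arXiv:2203.07577.

S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 11, 2006. arXiv:math/0512382.

P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

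B. Ustun and C. Rudin. Methods and models for interpretable linear classification. arXiv:1405.4047, 2014.
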